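\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\clp}{\operatorname{clip}}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Short Proofs for the Complexity of\\ Fair and Stable Data Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a data exchange, agents give one another fractions of their datasets and are credited for the utility that they create. The exchange is \emph{reciprocal} if each agent's credit equals its own utility, and \emph{core-stable} if no coalition can benefit all its members by leaving. For monotone utilities with values in $[0,1]$, Akrami and Ray Chaudhury~\cite{AC26} recently separated substitutes from complements by an approximation algorithm and a hardness theorem. We give short proofs of both results at full strength.
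For $n$ agents whose credit shares are cross-monotone and $L$-Lipschitz in the donor's own contribution, we find an exactly core-stable, $\eps$-reciprocal exchange by passing a coin from agent to agent. The analysis has one invariant and uses no circulation, cycle augmentation, binary search, or decrease subroutine. The algorithm makes $O(n^4L/\eps)$ approximate share queries, which improves the previous bound by a factor of $n^2$.
For lattice-supermodular utilities with Shapley shares, we reprove that finding an $\eps$-reciprocal, $\eps$-core-stable exchange is PPAD-hard at inverse-polynomial accuracy. Our instances are piecewise linear, and their credit equations give a solution of the source problem without case analysis.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\paragraph{Data exchange.}
Organizations that cannot sell their data may still wish to trade it for the data of others. Akrami, Ray Chaudhury, Garg, and Murhekar~\cite{ACGM25} model such a trade by dividing each recipient's utility into credit shares for its donors, for example by the Shapley rule. They ask for two properties. \emph{Reciprocity} says that an agent earns as much credit as it receives utility. \emph{Core stability} says that no group could make each of its members better off using only the group's data. Sharing nothing gives the first property and sharing everything gives the second. The problem is to obtain both.

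\paragraph{Existence and complexity of fair and stable exchange.}
For continuous, monotone utilities and share rules satisfying mild axioms, a fixed-point argument shows that both properties can be achieved~\cite{ACGM25}. Akrami and Ray Chaudhury~\cite{AC26} determine the complexity of additive approximation in two cases.
\begin{enumerate}
\item \emph{Substitutes.} Suppose that shares are cross-monotone, so that a donor's credit cannot fall when another donor withdraws data, and are $L$-Lipschitz in the donor's own data. Then an exactly core-stable, $\eps$-reciprocal exchange can be found with
$O\bigl((n^5L/\eps)(n+\log(nL/\eps))\bigr)$
share queries at tolerance $\eps/(32n^3)$~\cite[Theorem~3.7 and its proof]{AC26}.
\item \emph{Complements.} With lattice-supermodular utilities and Shapley shares, the approximate problem is PPAD-hard at inverse-polynomial accuracy. This holds already on a star, with $6$-Lipschitz utilities and shares that are easy to evaluate~\cite[Theorem~4.6]{AC26}.
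\end{enumerate}
To our knowledge, the proofs in~\cite{AC26} are the only previous proofs of these theorems.

\paragraph{Our contributions.}
We give simpler proofs of both theorems under their original hypotheses.
\begin{enumerate}
\item \emph{A coin-passing algorithm.} For cross-monotone, own-coordinate $L$-Lipschitz shares, Algorithm~\ref{alg:coin} finds an exactly core-stable, $\eps$-reciprocal exchange with at most $9n^4L/\eps$ queries at the coarser tolerance $\eps/(4n)$ (Theorem~\ref{thm:fptas}). The proof uses no outside result.
\item \emph{A reduction with linear credit equations.} We prove the hardness theorem for supermodular utilities, with all the restrictions imposed in~\cite{AC26}, using piecewise-linear utilities (Theorem~\ref{thm:hardness}). The only outside result is the hardness of the source problem, due to Papadimitriou and Peng~\cite{PP21}. The original reduction starts from the same problem.
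\end{enumerate}

\subsection{Technical Overview}

\paragraph{The algorithm of Akrami and Ray Chaudhury.}
Their algorithm begins with full sharing and keeps an exact circulation $f$ below the credits $c$. It alternates between two phases. The first augments $f$ along the cycles of a slack graph, built from rounded lower estimates of $c$. The second removes a source of that graph and brings the credits of all removed donors, at all remaining recipients, back near $f$. Repairing one credit can spoil another, so this phase calls a subroutine consisting of an eligibility test, a loop with relative floors, and a noisy binary search. A four-part invariant connects the phases.

We keep three ideas from that algorithm. Credits are compared with a lower bound $f$; data fractions start at one and only decrease; and only a removed donor may withdraw data, and only from a recipient that remains. The last rule yields core stability by the ordering argument of~\cite{ACGM25}.

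\paragraph{Overview of our FPTAS.}
We let $f$ record a walk in place of a circulation. Think of $f_{ij}$ as the amount that recipient $j$ has paid toward the credit of donor $i$, using a fictitious coin of small value $\eta$. The holder of the coin looks for a donor whom it still owes. If that donor is in the market, the coin passes to it. If the donor has left, it takes back a little data instead. A holder who owes nobody leaves the market and keeps the coin, and a new coin is issued.

A walk of any length is balanced except at its two ends, and only $n$ coins are ever issued. Thus every agent's payments balance to within $n\eta$, and there is no need to find cycles. There is also no need to keep credits near $f$ during the run. An agent leaves only after checking that the credits in its own column are nearly paid, and that column never changes again. Closeness of $c$ and $f$ is therefore the exit condition of a loop, which makes the repair subroutine unnecessary. What remains to be maintained is $f\le c$.

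\paragraph{Overview of PPAD hardness.}
The source problem asks for numbers $s_i$ close to $\max\{0,1-S_i\}$, where $S_i$ is the sum of the $s_j$ over the in-neighbors of $i$ in a directed graph. We take the outline of the reduction from~\cite{AC26}. The economy is a star with one leaf per vertex. Deviations by pairs fix the credit of each leaf, a large credit forces each leaf to supply some data, and a term split equally by the Shapley rule carries $s_j$ to the out-neighbors of $j$.

The original construction divides each data fraction into four intervals, uses three ramp functions and product terms, and decodes in three cases. We use one ramp and replace products by minima. The equal split also credits $s_i$ to leaf $i$ itself, and we cancel this by giving the leaf the singleton term $y_i-s_i$, where $y_i$ is its rescaled data fraction. At a solution, its rescaled credit is then simply $y_i+S_i$. Clipping the resulting linear equation to $[0,1]$ gives the equilibrium condition.

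\subsection{Further Related Work}

Bhaskara et al.~\cite{BGIKMS24} study utility-balanced exchange in which deviating coalitions must also be balanced. Other models treat sharing costs~\cite{SKSR25}, strategic data collection~\cite{HPY26}, and competition among the participants~\cite{TSRM26}. Walking along unused edges until stuck is the idea behind Hierholzer's construction of Euler tours~\cite{Hierholzer1873}. Certifying core stability by an order of departure goes back to top trading cycles~\cite{SS74}. When credits are additive, the exchange problem can be solved by splitting a weighted digraph into a circulation and an acyclic remainder; Homs-Dones et al.~\cite{HMSZ25} study such decompositions. The equal split in our reduction is Shapley's computation for unanimity games~\cite{Shapley53}, and the supermodularity of minima is standard~\cite{Topkis98}. We include proofs of these last two facts.

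\paragraph{Organization.}
The model is in Section~\ref{sec:prelim}, the algorithm in Section~\ref{sec:alg}, and the reduction in Section~\ref{sec:hard}. The last two sections are independent of each other.

\section{Preliminaries}
\label{sec:prelim}

We use the model and notation of~\cite{AC26}. An \emph{exchange} among $n$ agents is a matrix $x\in[0,1]^{n\times n}$, in which donor $i$ gives the fraction $x_{ij}$ of its data to recipient $j$. The utility $u_j:[0,1]^n\to[0,1]$ and the shares $c_{ij}:[0,1]^n\to\mathbb R_{\ge0}$ are continuous functions of the column $z=x_{\cdot j}$; we abbreviate their values by $u_j(x)$ and $c_{ij}(x)$. Utilities are monotone and vanish at zero. The share axioms are
\begin{equation}
c_{ij}(z)=0\text{ when }z_i=0,\qquad
c_{ij}\text{ is nondecreasing in }z_i,\qquad
\sum_i c_{ij}(z)=u_j(z).
\label{eq:axioms}
\end{equation}

\begin{definition}
The \emph{surplus} of agent $i$ is
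\[
\Delta_i(x)=\sum_jc_{ij}(x)-u_i(x)=\sum_jc_{ij}(x)-\sum_jc_{ji}(x).
\]
We call $x$ \emph{$\eps$-reciprocal} when every surplus lies in $[-\eps,\eps]$. A nonempty coalition $T$, with indicator vector $\one_T$, \emph{$\eps$-blocks} $x$ when $u_j(\one_T)>u_j(x)+\eps$ for all $j\in T$. If no coalition does so, $x$ is \emph{$\eps$-core-stable}; for $\eps=0$ we say \emph{exactly core-stable}.
\end{definition}

\emph{Cross-monotonicity} means that lowering $z_k$ never lowers $c_{ij}(z)$ for $i\ne k$. In Section~\ref{sec:alg} we are given a rational $L\ge1$ for which each $c_{ij}$ is $L$-Lipschitz as a function of $z_i$ alone. A \emph{share query at tolerance $\tau$} returns a rational number of polynomial bit length within $\tau$ of $c_{ij}(x)$, and its error may be adversarial. The oracle is \emph{efficient} if it answers in time polynomial in $1/\tau$ and the input size.

Write $z[P]$ for the vector obtained from $z$ by zeroing the coordinates outside $P$. The \emph{Shapley share} of donor $i$ in a function $u$ at $z$ is the expectation of
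\begin{equation}
u(z[P\cup\{i\}])-u(z[P]),
\label{eq:marginal}
\end{equation}
where $P$ is the set of predecessors of $i$ in a uniformly random ordering of the donors. This share is linear in $u$. With $\vee$ and $\wedge$ denoting coordinatewise maximum and minimum, $u$ is \emph{lattice-submodular} if $u(z\vee w)+u(z\wedge w)\le u(z)+u(w)$ always holds, and \emph{lattice-supermodular} if $-u$ is lattice-submodular. The following facts are known (see~\cite[Proposition~2.2]{AC26}).

\begin{proposition}
\label{prop:shapley}
The Shapley shares of a utility $u$ are continuous and nonnegative and satisfy~\eqref{eq:axioms}. They are own-coordinate $L$-Lipschitz if $u$ is $L$-Lipschitz in each coordinate, and cross-monotone if $u$ is lattice-submodular.
\end{proposition}
\begin{proof}
It suffices to check each claim for a fixed ordering. The marginals~\eqref{eq:marginal} are continuous and nonnegative, and their sum telescopes to $u(z)$. The marginal of $i$ vanishes when $z_i=0$. Only its first term depends on $z_i$, so it inherits monotonicity and the Lipschitz bound in $z_i$. Finally, let $z'\ge z$ with $z'_i=z_i$. The vectors $z[P\cup\{i\}]$ and $z'[P]$ have maximum $z'[P\cup\{i\}]$ and minimum $z[P]$. Submodularity for this pair says that the marginal at $z'$ is at most the marginal at $z$.
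\end{proof}

\section{The Algorithm}
\label{sec:alg}

\subsection{The coin-passing algorithm}

In this section, shares are cross-monotone and own-coordinate $L$-Lipschitz. Fix a rational $0<\eps\le1$ and put $\eta=\eps/(4n)$. The algorithm stores the exchange $x$, a set $R$ of \emph{active} agents, and the amounts $f_{ij}$ that recipient $j$ has paid to donor $i$. An agent \emph{retires} when it leaves $R$. The \emph{unpaid credit} is
\[
r_{ij}=c_{ij}(x)-f_{ij}.
\]
To \emph{scan} $j$, query a fresh estimate $\widehat c_{ij}$ at tolerance $\eta$ for every $i\in[n]$, including $i=j$. The scan reports that \emph{$j$ owes $i$} if $\widehat c_{ij}\ge f_{ij}+2\eta$. Whatever the oracle errors,
\begin{equation}
r_{ij}\ge\eta\ \text{ if $j$ owes $i$},\qquad r_{ij}<3\eta\ \text{ otherwise}.
\label{eq:scan}
\end{equation}

\begin{algorithm}[ht]
\caption{The coin-passing algorithm}
\label{alg:coin}
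\begin{algorithmic}[1]
\State $x\gets\one$; $f\gets0$; $R\gets[n]$.
\While{$R\ne\varnothing$}
  \State Choose any $j\in R$. \Comment{Issue a new coin to $j$}
  \While{a scan of $j$ finds some $i$ whom $j$ owes}
    \If{$i\in R$}
      \State $f_{ij}\gets f_{ij}+\eta$; $j\gets i$. \Comment{\emph{Payment:} the coin passes to $i$}
    \Else
      \State $x_{ij}\gets x_{ij}-\eta/L$. \Comment{\emph{Decrease:} $i$ takes back data}
    \EndIf
  \EndWhile
  \State $R\gets R\setminus\{j\}$. \Comment{$j$ retires and keeps the coin}
\EndWhile
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

The agent being scanned is always active. Hence each completed round of the outer loop retires one new agent, and column $j$ of $x$ and of $f$ is fixed once $j$ retires.

\subsection{Invariant and correctness}

\begin{lemma}[Unpaid credit]
\label{lem:invariant}
At all times, $x$ is an exchange with $r\ge0$. The algorithm stops after at most $n/\eta$ payments and $n^2L/\eta$ decreases.
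\end{lemma}
\begin{proof}
The first claim holds initially. By~\eqref{eq:scan}, a payment or decrease on $(i,j)$ starts with $r_{ij}\ge\eta$. A payment lowers $r_{ij}$ by $\eta$ and changes no other entry of $r$. Before a decrease we have $Lx_{ij}\ge c_{ij}(x)\ge\eta$, because the share is $L$-Lipschitz in $x_{ij}$ and vanishes at $x_{ij}=0$. So $x_{ij}$ stays nonnegative. The decrease lowers $r_{ij}$ by at most $\eta$, and by cross-monotonicity it lowers no other entry. Thus $r\ge0$ is preserved.

Each payment adds $\eta$ to $\sum_{i,j}f_{ij}$, which is at most $\sum_ju_j(x)\le n$ since $r\ge0$. Each decrease subtracts $\eta/L$ from $\sum_{i,j}x_{ij}$, which starts at $n^2$. The two bounds follow, and there are only $n$ retirements.
\end{proof}

\begin{lemma}[Core stability]
\label{lem:core}
The output is exactly core-stable.
\end{lemma}
\begin{proof}
Let $j$ be the first member of a coalition $T$ to retire. The fraction $x_{ij}$ decreases only while $i$ is retired and $j$ is active, which never happens for $i\in T$. Hence $x_{\cdot j}\ge\one_T$, and $u_j(x)\ge u_j(\one_T)$.
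\end{proof}

\begin{lemma}[Reciprocity]
\label{lem:reciprocity}
The output is $\eps$-reciprocal.
\end{lemma}
\begin{proof}
An agent retires owing nobody, and its column is fixed from then on. By~\eqref{eq:scan} and Lemma~\ref{lem:invariant}, we end with $0\le r_{ij}<3\eta$ for all $i,j$. Suppose that $k_i$ of the $n$ coins were issued to agent $i$. This agent ends with exactly one coin, so the number of payments it received minus the number it made is $1-k_i$. Substituting $c=f+r$ gives
\[
\Delta_i(x)=(1-k_i)\eta+\sum_jr_{ij}-\sum_jr_{ji}.
\]
Both sums lie in $[0,3n\eta]$, and $|1-k_i|\le n$. Therefore $|\Delta_i(x)|\le4n\eta=\eps$.
\end{proof}

\begin{theorem}
\label{thm:fptas}
In the model of Section~\ref{sec:prelim}, let the shares be cross-monotone and own-coordinate $L$-Lipschitz, and let $0<\eps\le1$ be rational. Algorithm~\ref{alg:coin} finds an exactly core-stable, $\eps$-reciprocal exchange. It uses at most $9n^4L/\eps$ share queries at tolerance $\eps/(4n)$, or at any finer tolerance, and $O(n^4L/\eps)$ arithmetic operations on rationals of polynomial bit length.

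It is therefore an FPTAS whenever the value of $L$ is polynomially bounded and the share oracle is efficient. Under these two conditions it covers Shapley shares of monotone lattice-submodular utilities.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:invariant}--\ref{lem:reciprocity} give termination and correctness. A scan costs $n$ queries and $O(n)$ operations, and is followed by a payment, a decrease, or a retirement. The number of scans is thus at most $n/\eta+n^2L/\eta+n\le9n^3L/\eps$. Each $f_{ij}$ is a multiple of $\eta$ in $[0,1]$, and each $1-x_{ij}$ is a multiple of $\eta/L$ in $[0,1]$, so bit lengths are polynomial. The last assertion follows from Proposition~\ref{prop:shapley}.
\end{proof}

\section{PPAD Hardness for Complementary Datasets}
\label{sec:hard}

We next encode a public-goods game in a star economy. After computing the Shapley shares of this economy, we decode its solutions in a single lemma.

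\subsection{The source problem}

Let $\clp(t)=\min\{1,\max\{0,t\}\}$. This function is nondecreasing and $1$-Lipschitz.

\begin{definition}[Directed Public-Goods Equilibrium (DPGE)]
An instance is a directed graph $G=([n],E)$ without loops, where $n\ge2$, together with a rational $0<\delta\le1$. A solution is a rational $s\in[0,1]^n$ with
\begin{equation}
|s_i-\max\{0,1-S_i\}|\le\delta\quad\text{for all }i,
\qquad\text{where } S_i=\sum_{j:(j,i)\in E}s_j.
\label{eq:source}
\end{equation}
\end{definition}

There is an accuracy $\delta=1/\operatorname{poly}(n)$ at which DPGE is $\PPAD$-hard~\cite[Theorem~5.1 and Lemma~5.3]{PP21}.

\subsection{The data-exchange instance}

The economy has $N=n+1$ agents, namely a center $0$ and leaves $1,\dots,n$. Define the following functions of the center's column:
\begin{equation}
y_i=N^2x_{i0},\qquad
s_i=\clp(y_i-n),\qquad
M_j=\min\bigl(\{s_j\}\cup\{y_i:(j,i)\in E\}\bigr).
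\label{eq:variables}
\end{equation}
The minimum $M_j$ involves the donors in $T_j=\{j\}\cup\{i:(j,i)\in E\}$. The utilities are
\begin{equation}
u_0=\frac1{N^4}\sum_{j=1}^n\bigl((y_j-s_j)+|T_j|\,M_j\bigr),
\qquad
u_i=\frac{x_{0i}}{N^3}\quad(i\in[n]).
\label{eq:utilities}
\end{equation}
All shares are Shapley shares, and the accuracy is $\eps=\delta/(2N^4)$.

\subsection{Shapley credits and validity of the instance}

\begin{lemma}[Shares]
\label{lem:shares}
The utilities~\eqref{eq:utilities} are monotone and lattice-supermodular, vanish at zero, and take values in $[0,1]$. For each leaf $i$ we have $c_{0i}=u_i$ and $c_{i0}=\Phi_i/N^4$, where
\begin{equation}
\Phi_i=y_i-s_i+M_i+\sum_{j:(j,i)\in E}M_j.
\label{eq:credit}
\end{equation}
All other shares are zero. Every utility and share is $1$-Lipschitz in $\ell_\infty$.
\end{lemma}
\begin{proof}
Call $\varphi(z)=\min_{i\in T}\varphi_i(z_i)$ a \emph{bottleneck} on a nonempty set $T$ of donors if each $\varphi_i$ is nondecreasing and $N^2$-Lipschitz, with $\varphi_i(0)=0$. A bottleneck is monotone, vanishes at zero, and is $N^2$-Lipschitz in $\ell_\infty$. It is lattice-supermodular, as we see by adding
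\[
\varphi(z\wedge w)=\min\{\varphi(z),\varphi(w)\}
\qquad\text{and}\qquad
\varphi(z\vee w)\ge\max\{\varphi(z),\varphi(w)\}.
\]
Moreover, $\varphi(z[P])$ equals $\varphi(z)$ if $T\subseteq P$ and equals zero otherwise. In any ordering, the last member of $T$ therefore has marginal $\varphi(z)$ and all other donors have marginal zero. So each member of $T$ has Shapley share $\varphi(z)/|T|$.

Now $M_j$ is a bottleneck on $T_j$, and a leaf utility is a bottleneck on $\{0\}$. Also $y_j-s_j$ is a bottleneck on $\{j\}$, because $t-\clp(t-n)$ vanishes at zero and has slopes $0$ and $1$. Linearity gives the stated shares. Counted with multiplicity, $N^4u_0$ and each $\Phi_i$ are sums of at most $n+n^2<N^2$ bottlenecks. Hence $u_0$ and $c_{i0}$ are monotone, lattice-supermodular, zero at zero, and $1$-Lipschitz, so their values lie in $[0,1]$. The linear functions $u_i=c_{0i}$ have the same properties.
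\end{proof}

\subsection{Decoding the source equilibrium}

\begin{lemma}[Decoding]
\label{lem:decode}
If $x$ is $\eps$-reciprocal and no pair $\{0,i\}$ $\eps$-blocks it, then the vector $s$ in~\eqref{eq:variables} satisfies~\eqref{eq:source}.
\end{lemma}
\begin{proof}
After multiplication by $N^4$, the accuracy is $\delta/2$ and the largest utility of a leaf is $N$. The center's total credit is $\sum_{i=1}^nu_i(x)$, so reciprocity gives $N^4u_0(x)\le nN+\delta/2$. For any leaf $i$, the term $y_i-s_i$ alone gives
\[
N^4u_0(\one_{\{0,i\}})\ge N^2-1=nN+n>nN+\delta.
\]
Thus the center gains more than $\eps$ in the coalition $\{0,i\}$. The leaf cannot also do so, and hence $N-\delta/2\le N^4u_i(x)\le N$. Reciprocity at the leaf says that $|\Phi_i-N^4u_i(x)|\le\delta/2$. Consequently,
\begin{equation}
|\Phi_i-N|\le\delta\qquad(i\in[n]).
\label{eq:target}
\end{equation}

Since $M_j\le s_j\le1$ for every $j$, formula~\eqref{eq:credit} gives $\Phi_i\le y_i+n-1$. By~\eqref{eq:target}, every $y_i$ is at least $2-\delta\ge1$. Each minimum $M_j$ therefore equals $s_j$, and~\eqref{eq:credit} becomes $\Phi_i=y_i+S_i$. Now~\eqref{eq:target} reads
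\[
|(y_i-n)-(1-S_i)|\le\delta.
\]
Applying the $1$-Lipschitz function $\clp$ to both terms gives~\eqref{eq:source}, because $S_i\ge0$.
\end{proof}

\subsection{Hardness}

\begin{theorem}
\label{thm:hardness}
There is an accuracy $\eps=1/\operatorname{poly}(N)$ at which it is $\PPAD$-hard to compute an $\eps$-reciprocal, $\eps$-core-stable exchange among $N$ agents with Shapley shares and continuous, monotone, lattice-supermodular utilities. The following restrictions may be imposed simultaneously:
\begin{enumerate}
\item the economy is a star, in which each leaf's utility is linear in the data it receives from the center, and the center's utility is piecewise linear in the data it receives from the leaves;
\item each utility is zero at zero and has range in $[0,1]$;
\item each utility and share is $1$-Lipschitz in $\ell_\infty$ and can be evaluated exactly, in polynomial time, at every rational point;
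\item only coalitions of size two are allowed to block.
\end{enumerate}
\end{theorem}
\begin{proof}
Map a DPGE instance with inverse-polynomial $\delta$ to the economy~\eqref{eq:utilities}. Its description has polynomial size, and $\eps=\delta/(2N^4)$ is inverse polynomial. Lemma~\ref{lem:shares} and the explicit formulas~\eqref{eq:variables}--\eqref{eq:credit} give the required properties of the utilities, as well as (1)--(3). By Lemma~\ref{lem:decode}, which uses only coalitions of size two, any solution $x$ yields the DPGE solution $s_i=\clp(N^2x_{i0}-n)$ in polynomial time.
\end{proof}

The change of the Lipschitz constant from $6$ to $1$ is only a matter of scaling. As in~\cite{AC26}, the theorem excludes an FPTAS for this class unless $\PPAD\subseteq\FP$. Their $\PPAD$-completeness corollary also follows as before, from the membership result of~\cite{ACGM25} for efficiently evaluable utilities and shares with polynomially bounded $L/\eps$.

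\section*{AI Methodology Statement}
The proofs and text of this paper were produced by Claude, an AI system, working from~\cite{AC26}. They have not been refereed or formally verified.

\end{document}
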